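# Hiding Edges from Conditional Independence Tests in Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many nodes must be conditioned on before an edge of an Ising model becomes visible. This number is the parameter $D_2$ in the loosely connected Markov random fields of Wu, Srikant and Ni, and it is at most $d-1$ on a graph of maximum degree $d$. We show that it can be as large as $d/4$. For every $k$ we construct a zero-field Ising model of maximum degree $4k+1$ in which two neighbors are exactly independent given any $k$ or fewer other nodes. With degree $8k+2$, this can happen at arbitrarily high temperature. The construction, which is based on secret sharing, also gives two models of maximum degree $4k+3$ that have different graphs but the same entropy on every set of at most $k$ nodes. In the other direction, we show that $O(\log(2J_{\max}/J_{\min}))$ nodes suffice in the correlation decay regime, whatever the degree.

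## 1. Introduction

Many algorithms learn the graph of a Markov random field (MRF) by testing whether two variables are independent given a few others. They can miss an edge, because the dependence that it carries may be offset by the rest of the graph. Wu, Srikant and Ni [21] address this with a maximization step. Before discarding a pair $(i,j)$, their algorithm searches for a set $T$ of at most $D_2$ nodes given which $X_i$ and $X_j$ become dependent. The running time is exponential in $D_2$, so one would like to know how small $D_2$ can be.

On a graph of maximum degree $d$, the value $D_2=d-1$ is enough, since $T$ can consist of the other neighbors of $i$. A noisy parity check on $d+1$ bits shows that general MRFs need this value. An Ising model, however, has only pairwise interactions, and the obvious cancellations are fragile.

**Example 1.1.** Join $i$ and $j$ by $n$ paths of length two, with coefficient $b>0$ on every edge. Summing out its middle node turns a path into an edge with coefficient $K=\operatorname{artanh}(\tanh^2 b)$. Adding a direct edge with $J_{ij}=-nK$ therefore makes $X_i$ and $X_j$ independent. It takes $n$ nodes to block all the paths, but conditioning on a single middle node already reveals the edge. ∎

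So $T$ only has to disturb the cancellation, and one might expect a bounded $D_2$ to work for all Ising models. Counting suggests the same. Independence given every set of $k$ nodes imposes $\binom{p-2}{k}2^k$ equations on a zero-field model with $p$ nodes, which has only $\binom p2$ coefficients.

We show that $D_2$ must nevertheless grow linearly with $d$. We cancel the edge by a network whose effect does not change when any $k$ of its spins are observed. The network carries the product $x_ix_j$ along many channels, and observing a spin disturbs the channels that pass through it. The channels have random signs, correlated in such a way that the undisturbed channels compensate exactly for the disturbed ones. These signs are secret shared, so that $k$ observations cannot alter their correlations.

We also give conditions under which a bounded $D_2$ does work. Correlation decay and a bounded ratio $J_{\max}/J_{\min}$ together suffice, even when there are many short paths. Our construction shows that neither condition suffices alone.

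### 1.1. Relation to Prior Work

The bound $D_2\le d-1$ goes back to Bresler, Mossel and Sly [6]. In [21] it is lowered for ferromagnetic models, and for models with correlation decay and few short paths. Anandkumar et al. [1] avoid cancellations by assuming generic coefficients. We are not aware of an earlier proof that $D_2$ is unbounded over Ising models.

Marx, Gretton and Mooij [15] and Lee, Krishnamoorthy and Piatkowski [14] weaken the faithfulness assumption by allowing a bounded number of extra variables to reveal an edge. Their main examples are parity interactions. Our results show that the $k$-order faithfulness of [14] fails for some Ising model, for every $k$. Unfaithful Gaussian models are studied in [18]. For Gaussians our question is easy: a tridiagonal covariance matrix with nonzero off-diagonal has a full inverse, yet its first and last variables are independent given any proper subset of the others. Korhonen, Fomin and Parviainen [12] lower bound the size of independence tests in terms of connectivity, which concerns the separation of non-neighbors.

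The closest example that we know is due to Bento and Montanari [4]. They imitate an edge by $p-2$ weak paths, so that marginals of bounded size agree up to $O(p^{-1/2})$. Our identities are exact, so no number of samples helps. They do not conflict with the efficient algorithms of [5, 11, 19], which use regression or larger conditioning sets, or with [10], which uses signed moments.

Several of our tools are borrowed. Protecting a computation against a few probes is the theme of private circuits [8]. We use replicated secret sharing [9], local multiplication of shared secrets [2], and counting by cubic polynomials [7]. Representing interactions by hidden spins is classical [13, 16, 22], and we prove the exact bounded degree versions that we need. Our upper bound uses the self-avoiding-walk tree [20] with complex parameters, as in [17], and an extrapolation in the manner of Barvinok [3].

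Section 2 contains preliminaries and Section 3 states the results. Section 4 gives the main construction. The remaining proofs are in the appendices.

## 2. Preliminaries

### 2.1. Ising Model

An Ising model on a graph $(V,E)$ is a distribution
$$P(x)\propto\exp\Big(\sum_{(u,v)\in E}J_{uv}x_ux_v+\sum_{u\in V}h_ux_u\Big),\qquad x\in\{\pm1\}^V,$$
with $J_{uv}\ne0$ on every edge. Unless otherwise stated, models are zero-field, i.e., $h=0$. We write $N_i$ for the set of neighbors of $i$. For $s=\pm1$ we have $e^{Ks}\propto1+s\tanh K$.

### 2.2. Loosely Connected MRFs

A test $\Delta(X_i;X_j|X_U)$ is a nonnegative quantity that vanishes exactly when $X_i\perp X_j|X_U$. Conditioning sets never contain $i$ or $j$. The two tests used in [21] are the conditional mutual information and the probability test
$$\max_{x_i,x_j,x_j',x_U}\big|P(x_i|x_j,x_U)-P(x_i|x_j',x_U)\big|.$$
Following [21], a model is *$(D_1,D_2,\epsilon)$-loosely connected* if
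$$\min_{|S|\le D_1}\ \max_{|T|\le D_2}\ \Delta(X_i;X_j|X_S,X_T)$$
is at least $\epsilon$ for every edge and at most $\epsilon/4$ for every non-edge. Their algorithm thresholds the empirical version of this quantity.

### 2.3. Gadgets

A *gadget* is a graph with edge coefficients and with $w$ pairwise non-adjacent nodes called terminals. Its weight is $\exp(\sum J_{uv}x_ux_v)$. It *realizes* a function $\mu$ of the terminal spins if summing the weight over the other spins gives a constant multiple of $\mu$. It is *sparse* if terminals have degree at most 1 and other nodes have degree at most 3. A function is *even* if $\mu(-x)=\mu(x)$.

**Lemma 2.1.** *Let $w\ge2$ and $0<\beta<\beta'$, and let $\mu$ be a positive even function on $\{\pm1\}^w$.*

1. *$\mu$ is realized by a sparse gadget whose number of nodes depends only on $w$.*
2. *There is $\delta(w,\beta)>0$ such that, if $|\log\mu|\le\delta(w,\beta)$ everywhere, then $\mu$ is realized by a sparse gadget with all $|J_{uv}|\le\beta$.*
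3. *$\mu$ is realized by a gadget with $\beta<|J_{uv}|<\beta'$ on every edge.*

*Proof.* See Appendix A. ∎

## 3. Hidden Edges

**Definition 3.1.** An edge $(i,j)$ is *$k$-hidden* if $X_i\perp X_j|X_T$ for every $T$ with $|T|\le k$. Two models on the same nodes are *$k$-equivalent* if, for every set $U$ of at most $k$ nodes, their marginals on $U$ coincide after some spins are negated. The choice of negated spins may depend on $U$.

Two $k$-equivalent models give the same value to every entropy, conditional mutual information and probability test that involves at most $k$ nodes.

### 3.1. General Ising Models

**Theorem 3.2.** *Let $k\ge1$ and $0<\beta<\beta'$. For each of the following properties, there is an Ising model with a $k$-hidden edge $(i,j)$ that has this property.*

1. *The maximum degree is at most $4k+1$, and $\beta<|J_{ij}|<\beta'$.*
2. *The maximum degree is at most $8k+2$, and $|J_{uv}|\le\beta$ on every edge.*
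3. *$\beta<|J_{uv}|<\beta'$ on every edge.*
4. *The number of nodes is bounded by a fixed polynomial in $k$.*

**Theorem 3.3.** *In each case of Theorem 3.2, with $4k+1$ replaced by $4k+3$, the model can be chosen to be $k$-equivalent to a second model obtained by deleting $(i,j)$ and negating some coefficients.*

Both theorems are proved in Section 4. Let $D_2(d)$ be the least $D_2$ such that every Ising model of maximum degree at most $d$ is $(D_1,D_2,\epsilon)$-loosely connected for some $D_1$ and $\epsilon>0$, which may depend on the model.

**Corollary 3.4.** *For $d\ge2$, we have $\lceil d/4\rceil\le D_2(d)\le d-1$.*

*Proof.* The upper bound is in [21, Section 3.1]. If $D_2\le k$, a $k$-hidden edge has min-max value zero, attained at $S=\emptyset$. Take $k=\lfloor(d-1)/4\rfloor$, and use Example 1.1 with $n=1$ when $k=0$. ∎

Theorem 3.3 extends the lower bound beyond the min-max rule. No rule can recover every graph of maximum degree $d\geq 7$ from the exact entropies of sets of at most $(d-3)/4$ nodes. Sets of $d+1$ nodes are enough, since $N_i$ is the smallest minimizer of $H(X_i|X_S)$ over $|S|\le d$.

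### 3.2. Bounded Degree Graph and Correlation Decay

**Theorem 3.5.** *For every $\alpha\in(0,1)$ there is a constant $c_\alpha$ with the following property. Consider Ising models of maximum degree at most $d$, where $d\ge2$, with $J_{\min}\le|J_{uv}|\le J_{\max}$ and $(d-1)\tanh J_{\max}\le\alpha$. Let*
$$k=\lceil c_\alpha\log(2J_{\max}/J_{\min})\rceil,\qquad \epsilon=J_{\min}(c_\alpha d)^{-k}.$$

1. *Every such model is $(d,k,\epsilon)$-loosely connected for the probability test.*
2. *Two such models that are $(k+2)$-equivalent have the same graph.*

*Proof.* See Appendix C. ∎

By Theorem 3.2(2), the dependence on $J_{\max}/J_{\min}$ cannot be removed, however small $\alpha$ is. By Theorem 3.2(3), the correlation decay assumption cannot be removed, even when the ratio is close to 1.

We have not determined the constant in Corollary 3.4, or whether the logarithm in Theorem 3.5 is the right rate. The models in cases 1–3 of Theorem 3.2 are extremely large, and in case 4 the hidden edge is very weak.

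## 4. Our Construction

### 4.1. Wires

We first work with interactions of arbitrary order. Consider a finite set of spins that includes $x_i$ and $x_j$, and a finite set of *blocks*. Each block $v$ *holds* at least two spins and has a positive even function $\mu_v$ of them. The *load* of a spin is the number of blocks that hold it, and spins of load zero are discarded. The *view* of a set $B$ of blocks consists of $x_i$, $x_j$ and the spins held in $B$. In this section and Appendix B, $\mathbb E$ refers to independent uniform spins.

**Definition 4.1.** Such a system is a *$k$-wire of strength $K$* if every set $B$ of at most $k$ blocks satisfies the following.

- **(W1)** $\mathbb E\big[\prod_{v\notin B}\mu_v\,\big|\,\text{view of }B\big]$ is a constant multiple of $e^{Kx_ix_j}$.
- **(W2)** $B$ can be split into $B_i$ and $B_j$ so that $x_i$ and the spins held in $B_i$ are all distinct from $x_j$ and the spins held in $B_j$.

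**Proposition 4.2.** *For every $k\ge1$ there are $k$-wires of the following three kinds. In each, $x_i$ and $x_j$ have load at most $2k+1$.*

- *(a) All loads are at most $4k+1$, and $K$ lies in any prescribed open interval of positive numbers.*
- *(b) All loads are at most $8k+2$. For any prescribed $\delta>0$, we have $0<K\le\delta$ and $|\log\mu_v|\le\delta$ for all $v$. Each block holds at most $w(k)$ spins, where $w(k)$ does not depend on $\delta$.*
- *(c) $K>0$, there are polynomially many blocks in $k$, and each $\mu_v$ is realized by a gadget of polynomial size.*

Part (a) is proved in Section 4.3, and parts (b) and (c) in Appendix B.

*Proof of Theorem 3.2.* Take a wire and replace each $\mu_v$ by a gadget that realizes it, with weight $W_v$ and with its own internal nodes. Add the edge $(i,j)$ with $J_{ij}=-K$.

Given $T$ with $|T|\le k$, choose a set $B$ of at most $k$ blocks whose gadgets together contain $T$. Sum out the internal nodes of all other gadgets, and then the wire spins outside the view of $B$. By (W1), this produces a factor that cancels the direct edge. The remaining spins have a distribution proportional to
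$$\prod_{v\in B_i}W_v\cdot\prod_{v\in B_j}W_v.\tag{1}$$
By (W2), they form two independent groups, one containing $X_i$ and the other $X_j$. Conditioning on members of either group preserves this independence, so $X_i\perp X_j|X_T$.

With sparse gadgets, the degree of a wire spin is at most its load, plus one for $i$ and $j$. Case 1 follows from wire (a) and Lemma 2.1(1), and case 3 from wire (a) and Lemma 2.1(3). Case 2 follows from Lemma 2.1(2) and wire (b), with $\delta\le\beta$ and $\delta\le\delta(w,\beta)$ for all $2\le w\le w(k)$. Case 4 follows from wire (c). ∎

*Proof of Theorem 3.3.* Use two copies of the network of gadgets that share only $i$ and $j$, choosing $K$ so that $2K$ lies in the required range. Let $P$ have the direct edge $J_{ij}=-2K$. Let $P'$ have no direct edge, and negate its coefficients between $j$ and the second copy.

Given at most $k$ nodes, choose blocks covering them in each copy and sum out the rest as before. The resulting factors cancel in both models, being $e^{Kx_ix_j}$ and $e^{-Kx_ix_j}$ in $P'$. What remains is one product (1) for each copy. The only difference between the models is that, in the factor for $B_j$ in the second copy, $P'$ has $-x_j$ in place of $x_j$. This factor is even, so the change is the same as negating all its other spins. Those spins occur in no other factor. ∎

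### 4.2. Channels and Secret Signs

All our wires are built from the following parts.

A *secret bit* is the sum in $\mathbb F_2$ of several *shares*. A share $z$ is represented by two spins of its own whose product is $(-1)^z$, and a block that holds the share holds both.

A *channel* $C$ is a list $v_1,\dots,v_n$ of $n\ge k+2$ distinct blocks, together with a polynomial $q_C$ over $\mathbb F_2$ in the secret bits. Its *sign* is $\xi_C=(-1)^{q_C}$. We expand $q_C$ into monomials in the shares, and assign each monomial to a block of $C$ that holds all of its shares.

Whenever $1\le b-a\le k+1$, the blocks $v_a$ and $v_b$ of the channel hold a new common *link*, which is a product of two new spins. If the channel is declared *attached*, we make two changes. Each link between consecutive blocks is a single new spin, and $x_i$ and $x_j$ count as additional links of $v_1$ and $v_n$, respectively. Put $s_C=x_ix_j$ for an attached channel and $s_C=1$ otherwise.

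Let $\eta_{C,v}$ be the product of the links of $C$ at $v$ and of the signs $(-1)^{\text{monomial}}$ of the monomials of $q_C$ assigned to $v$. It is an even function, since it contains either two single-spin links or none. Moreover,
$$\prod_{v\in C}\eta_{C,v}=s_C\,\xi_C.$$
Given a family $\mathcal C$ of channels of common length $n$ and a number $\lambda\in(0,1)$, we set
$$\mu_v=\prod_{C\ni v}(1+\lambda\eta_{C,v}),\qquad \tau=\lambda^n.$$
For $A\subseteq\mathcal C$ write $\xi_A=\prod_{C\in A}\xi_C$.

**Lemma 4.3.** *Assume that any $k$ blocks miss at least one share of each secret bit. For $|B|\le k$, let $t_C=\prod_{v\in C\cap B}(\eta_{C,v}/\lambda)$. Then*
$$\mathbb E\Big[\prod_{v\notin B}\mu_v\,\Big|\,\text{view of }B\Big]=\sum_{A\subseteq\mathcal C}\tau^{|A|}\,\mathbb E[\xi_A]\prod_{C\in A}s_Ct_C.\tag{2}$$

*Proof.* First fix the view and all shares, and average over the remaining links. Different channels have different links, so they can be treated separately. In the expansion of $\prod_{v\in C\setminus B}(1+\lambda\eta_{C,v})$, the term of a subset averages to zero if a link joins that subset to the rest of $C\setminus B$. The links connect $C\setminus B$, because consecutive survivors are at most $k+1$ places apart in the list. Only the empty and full subsets remain, and they contribute
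$$1+\prod_{v\in C\setminus B}\lambda\eta_{C,v}=1+\tau s_Ct_C\xi_C.$$
The numbers $s_C$ and $t_C$ are functions of the view. Given the view, the secret bits are still independent and uniform. Multiplying over $C$ and averaging gives (2). ∎

Note that $t_C=1$ for every channel that avoids $B$. The next lemma gives a polynomial that is insensitive to the other coordinates.

**Lemma 4.4.** *Let $m=|\mathcal C|$, and assume that any $2k$ blocks are avoided by some channel. There is a polynomial*
$$g(t)=\sum_{|A|\text{ odd}}g_A\prod_{C\in A}t_C,\qquad |g_A|\le1,\quad 2^mg_A\in\mathbb Z,$$
*such that, for every $B$ with $|B|\le k$, we have $g(t)=1$ for all real $t$ with $t_C=1$ on the channels avoiding $B$.*

*Proof.* Let $\mathcal G$ be the set of $t\in\{\pm1\}^{\mathcal C}$ that equal 1 on all channels avoiding some such $B$. The sets $\mathcal G$ and $-\mathcal G$ are disjoint, since any union $B\cup B'$ is avoided by a channel. Let $g$ be the multi-affine extension of $\mathbb 1_{\mathcal G}-\mathbb 1_{-\mathcal G}$. It is odd, and its coefficients are Fourier coefficients of a function with values in $\{0,\pm1\}$. Once the coordinates avoiding $B$ are set to 1, it equals 1 at all sign vectors in the other coordinates, and hence identically. ∎

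We will match the moments of the signs to the coefficients of $g$ using polynomials of degree three.

**Lemma 4.5.** *Let $h$ be a nonnegative integer function of a vector $y$ of secret bits. There are a polynomial $q$ of degree at most 3 in $y$ and further secret bits, and an integer $r$, such that*
$$\mathbb E[(-1)^q\mid y]=2^{-r}h(y).$$
*The integer $r$ can be taken arbitrarily large.*

*Proof.* Choose $b$ with $h<2^b$. Take a Boolean circuit of fan-in two that decides, given $y$ and a $b$-bit integer $z$, whether $z<h(y)$. Introduce a bit for each digit of $z$ and each gate output, $r$ bits in all. Correct evaluation and acceptance form a system of equations $Q_e=0$ of degree at most two, with exactly $h(y)$ solutions for each $y$. Let $q=\sum_eu_eQ_e$ with new bits $u_e$. The average of $(-1)^q$ over these new bits is the indicator of a solution. Adding unused gates increases $r$. ∎

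Finally, (W2) will come from arranging the blocks along a line.

**Lemma 4.6.** *Give each block a position in $\{1,\dots,L\}$, where $L\ge R(k+1)$. Assume that blocks holding a common spin are within distance $R$ of each other. Assume also that blocks holding $x_i$ are within distance $R$ of 0, and blocks holding $x_j$ are within distance $R$ of $L+1$. Then (W2) holds.*

*Proof.* Among $0$, $L+1$ and the positions of $B$, two consecutive points differ by at least $(L+1)/(k+1)>R$. Split $B$ at this gap. ∎

### 4.3. Proof of Proposition 4.2(a)

Take blocks $1,\dots,L$ with $L=5k(k+1)$. For every set of $2k$ blocks, let its complement, in increasing order, be an attached channel. Choose $\lambda$ so that $\tau=1/2$. With $g$ from Lemma 4.4, introduce a secret bit $y_C$ for each channel. Write $y_A=\sum_{C\in A}y_C$ and put
$$h(y)=2^m\Big(3^m+\sum_A2^{|A|}g_A(-1)^{y_A}\Big).\tag{3}$$
This is an integer between $0$ and $2\cdot6^m$. Take $q$ from Lemma 4.5 with $r>m$, and set $q_C=y_C+q$ and $\kappa=2^{m-r}$.

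If $A$ is nonempty and $|A|$ is even, then $\xi_A=(-1)^{y_A}$ has mean zero. If $|A|$ is odd, then
$$\mathbb E[\xi_A]=2^{-r}\,\mathbb E[(-1)^{y_A}h(y)]=\kappa\,2^{|A|}g_A.\tag{4}$$

It remains to distribute the shares. Let $H=\{1,\dots,5k+1\}$. Each secret bit has one share for each $k$-subset $W$ of $H$, held by the $4k+1$ blocks of $H\setminus W$. Any $k$ blocks miss one of these shares. A channel contains at least $3k+1$ blocks of $H$, while at most $3k$ blocks of $H$ fail to hold all the shares in a given monomial. So every monomial can be assigned.

By (2), (4) and Lemma 4.4, the conditional expectation in (W1) equals
$$1+\kappa\,x_ix_j\,g(t)=1+\kappa\,x_ix_j.$$
This is (W1) with $K=\operatorname{artanh}\kappa$. Linked blocks are at distance at most $3k+1$. Only the first $2k+1$ blocks hold $x_i$, and only the last $2k+1$ hold $x_j$. Hence Lemma 4.6 applies with $R=5k$, and the loads are as claimed.

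To adjust the strength, take $\nu$ copies of the wire that share only $x_i$ and $x_j$. Merge the $\nu$ blocks at each position by multiplying their functions. This preserves the loads and the hypotheses of Lemma 4.6, and it multiplies the strength by $\nu$. Since $\kappa$ can be arbitrarily small, the resulting strengths are dense in $(0,\infty)$. ∎

## Appendix A. Gadgets

### A.1. Proof of Lemma 2.1(1)

Every realized function is even, so it suffices to match $\mu$ on $\Sigma=\{x:x_1=1\}$. Scale $\mu$ so that $\log\mu\ge2$, and let $\mathcal B=\{f\in\mathbb R^\Sigma:\|f-\log\mu\|_\infty\le1\}$. For $f\in\mathcal B$ and $\sigma\in\Sigma$, put
$$\ell_\sigma(x)=\tfrac12\log\big(e^{f(\sigma)}-1\big)\,x_1+M\sum_{a\ge2}(\sigma_ax_a-x_1).$$
With new spins $y_\sigma$, the expression $\sum_\sigma(y_\sigma+x_1)\ell_\sigma(x)$ is a zero-field pairwise interaction plus a constant. For $x\in\Sigma$, summing its exponential over the new spins gives
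$$\prod_\sigma\Big(1+\big(e^{f(\sigma)}-1\big)e^{-4M\operatorname{dist}(x,\sigma)}\Big),$$
where $\operatorname{dist}$ is the Hamming distance. As $M\to\infty$, this tends to $e^{f(x)}$ uniformly over $\mathcal B$. Fix $M$ so that the logarithms differ by at most $1/2$.

Now replace each node with $n$ incident edges by a path of $n+1$ nodes. The first node of the path plays the role of the original, and each of the others receives one old edge. Each path edge contributes $M'(xx'-1)$ to the exponent. The resulting gadget is sparse. As $M'\to\infty$, its sum tends to the previous one, uniformly over $\mathcal B$.

For large $M'$, the logarithm $\Phi(f)\in\mathbb R^\Sigma$ of this sum is therefore continuous in $f$ and satisfies $\|\Phi(f)-f\|_\infty\le1$. The map $f\mapsto\log\mu+f-\Phi(f)$ sends $\mathcal B$ to itself. By Brouwer's theorem it has a fixed point, at which $\Phi(f)=\log\mu$. If zero coefficients are allowed, the graph depends only on $w$. ∎

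### A.2. Proof of Lemma 2.1(2)

Let $\mathcal F$ be the space of even real functions modulo constants. Let $\mathcal R\subseteq\mathcal F$ consist of the logarithms of functions realized by sparse gadgets with all $|J_{uv}|\le\beta$. We must show that $0$ is an interior point of $\mathcal R$.

On the graph of Section A.1, the map from coefficients to $\mathcal F$ is real analytic and onto. By Sard's theorem its differential is onto at some point. By analyticity, it is also onto at some point with all $|J_{uv}|<\beta$. So $\mathcal R$ has an interior point.

Define
$$(\mathcal Nf)(x)=\log\sum_{x'}\exp\Big(f(x')+\beta\sum_ax_ax_a'\Big).$$
The kernel $\exp(\beta\sum_a x_ax'_a)$ acts invertibly on even functions, so $\mathcal N$ is an open map of $\mathcal F$. If $f,f'\in\mathcal R$, then $\mathcal N(f+f')\in\mathcal R$. To see this, glue the two gadgets at their terminals and attach a new terminal to each old one with coefficient $\beta$. The set $\mathcal R$ is also closed under the operation $f\mapsto f^{(a)}$ of negating $x_a$.

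Consequently, if $f$ is an interior point, so is $\mathcal N(f+f^{(a)})$. This function does not depend on $x_a$, or on any coordinate on which $f$ does not depend. Applying this step for $a=1,\dots,w$ yields a constant interior point. ∎

### A.3. Proof of Lemma 2.1(3)

A path of length two with coefficients $b$ and $\pm b$ acts as an edge with coefficient $\pm\operatorname{artanh}(\tanh^2b)$. For $b\in(\beta,\beta')$, these values fill an open interval $I$ and its negative. Since $I-I$ contains a neighborhood of zero, every real number is a finite sum of such values. Replace each edge of the gadget of Section A.1 by suitable parallel paths. ∎

## Appendix B. Two More Wires

### B.1. Weak Interactions: Proof of Proposition 4.2(b)

Decreasing $\lambda$ in Section 4.3 would enlarge the circuit for $h$, and with it the blocks. We therefore spread the circuit over many groups of blocks.

Keep $L$, $H$, $\mathcal C$, $m$ and $g$ from Section 4.3. Choose a rational $\lambda>0$ with $m\log\frac1{1-\lambda}\le\delta$, so that $|\log\mu_v|\le\delta$ and $\tau$ is rational. Take $G$ copies of the blocks and channels, which we call groups. Block $v$ of every group has position $v$. Only the channels of group 1 are attached.

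Fix a channel $C_0$. For $t=(t_1,\dots,t_G)$ with $t_\gamma\in\mathbb R^{\mathcal C}$, let $t^0_\gamma$ be the $C_0$ coordinate of $t_\gamma$, and define
$$\tilde g(t)=\sum_{\substack{\Gamma\subseteq\{1,\dots,G\}\\|\Gamma|\le k}}\ \prod_{\gamma\in\Gamma}\big(g(t_\gamma)-t^0_\gamma\big)\prod_{\gamma\notin\Gamma}t^0_\gamma.$$
This polynomial is multi-affine and odd in each $t_\gamma$. Denote its coefficients by $\tilde g_A$.

Suppose that $t$ arises from a set $B$ as in Lemma 4.3. A group not meeting $B$ has $g(t_\gamma)-t_\gamma^0=0$, and at most $k$ groups meet $B$. The restriction $|\Gamma|\le k$ can thus be dropped, which gives
$$\tilde g(t)=\prod_\gamma g(t_\gamma)=1.\tag{5}$$

For a sign vector $\sigma$ we have
$$\tau^G\tilde g(\sigma/\tau)=\prod_\gamma\sigma_\gamma^0\cdot\sum_{|\Gamma|\le k}\ \prod_{\gamma\in\Gamma}\big(\tau\sigma^0_\gamma\,g(\sigma_\gamma/\tau)-1\big).$$
Consider the $2^m$ counts that record how many groups have each value of $\sigma_\gamma$. The first product is determined by their parities. The sum is a polynomial of degree at most $k$ in the counts, with rational coefficients independent of $G$. So there are positive integers $D$ and $D'$, independent of $G$, for which
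$$h(y)=D'G^k+D\tau^G\tilde g\big((-1)^y/\tau\big)$$
is a nonnegative integer of size $O(G^k)$, where $y=(y_{\gamma,C})$.

We apply Lemma 4.5 with the following circuit. The counts are computed by trees of adders with $O(G)$ gates, the constant depending only on $k$. The remaining arithmetic needs a number of gates polynomial in $\log G$, with constants depending on $k$ and $\tau$. Count the acceptance equation as a gate, and insert copy gates with two outputs so that every bit is read by at most one gate. For all sufficiently large $G$ there are at most $c_kG$ gates, where $c_k$ does not depend on $\tau$.

Give each group at most $c_k$ gates. This splits $q$ as $\sum_\gamma q_\gamma$. With new secret bits $\omega_1,\dots,\omega_{G-1}$ and with $\omega_0=\omega_G=0$, give channel $C$ of group $\gamma$ the polynomial
$$y_{\gamma,C}+q_\gamma+\omega_{\gamma-1}+\omega_\gamma.$$
Each secret bit is now used by at most two groups. Its share indexed by $W$ is held by the blocks $H\setminus W$ of those groups. As before, any $k$ blocks miss a share of each bit, and every monomial can be assigned. Loads are at most $8k+2$, and the number of spins held by a block is bounded in terms of $k$ alone. Lemma 4.6 applies with $R=5k$.

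Let $A$ be a nonempty set of channels, and let $A_\gamma$ be its part in group $\gamma$. Averaging over the bits $\omega_\gamma$ shows that $\mathbb E[\xi_A]=0$ unless all $|A_\gamma|$ have the same parity. If they are all even, then $\xi_A=(-1)^{y_A}$ again has mean zero. If they are all odd, then
$$\mathbb E[\xi_A]=\kappa\tau^{-|A|}\tilde g_A,\qquad \kappa=2^{-r}D\tau^G,$$
and $\prod_{C\in A}s_C=x_ix_j$. By (5), the sum (2) equals $1+\kappa x_ix_j$. For large $G$, the strength $\operatorname{artanh}\kappa$ is at most $\delta$. ∎

### B.2. Polynomial Size: Proof of Proposition 4.2(c)

Let $m=2k+1$. The channels are the residue classes modulo $m$ in $\{1,\dots,L\}$, all attached, and $\tau=1/2$. Any $2k$ blocks miss a channel, and Lemma 4.4 gives the majority function. The function (3) then depends only on the Hamming weight of $y$, and its values have $O(k)$ bits. So the circuit in Lemma 4.5 can be taken of polynomial size, independently of $L$. Put $q_C=y_C+q$, written in multilinear form.

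Give each secret bit $k+1$ shares. Each $q_C$ expands into at most $M$ monomials, with $M$ polynomial in $k$, and each monomial contains at most one share of any bit. Assign these to distinct blocks among the first $M$ of $C$. A block holds only the shares in its monomial, so any $k$ blocks miss a share of each bit. Take $R=m\max(M,k+1)$ and $L=R(k+1)$. Then (W1) and (W2) follow as in Section 4.3.

Each block has a function of the form $1+\lambda\eta_1\cdots\eta_b$, where $b=O(k)$ and each $\eta_a$ is an even $\pm1$ valued function of at most six spins. Let $\pi_0=\pi_b=1$, and let each other $\pi_a$ be a product of two new spins. Averaging over the new spins turns
$$\prod_{a=1}^b\big(1+\lambda^{1/b}\eta_a\pi_{a-1}\pi_a\big)$$
into the function of the block. Each factor involves at most ten spins, so Lemma 2.1(1) realizes it with a bounded number of nodes. ∎

## Appendix C. Correlation Decay

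We interpolate between conditioning on nothing and conditioning on all other neighbors of $j$, and show that the effective coefficient of $(i,j)$ is analytic along the way.

Throughout, $c_1,c_2,\dots$ are positive constants depending only on $\alpha$. By convexity, $(d-1)J_{\max}\le\operatorname{artanh}\alpha$. Fix $\phi\in(0,\pi/4)$ with $\alpha'=\alpha/\cos2\phi<1$, and let $\theta=\tanh J_{\max}/\cos2\phi$. Then $(d-1)\theta\le\alpha'$.

### C.1. Analyticity of the Effective Coefficient

In this subsection the model may have real external fields. Fix distinct nodes $i,j$, a set $Q$ with $N_j\setminus\{i\}\subseteq Q\subseteq V\setminus\{i,j\}$, and signs $\sigma_l$ with $\sigma_lh_l\ge0$ for $l\in Q$. Define the polynomials
$$Z_{ab}(z)=\sum_{x:\,x_i=a,\,x_j=b}P(x)\,z^{\#\{l\in Q:\,x_l\ne\sigma_l\}},$$
and for $z\ge0$ put
$$K(z)=\frac14\log\frac{Z_{++}Z_{--}}{Z_{+-}Z_{-+}}.$$
Then $K(0)=J_{ij}$, where $J_{ij}=0$ for a non-edge.

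**Lemma C.1.** *There is a simply connected domain $\Omega\ne\mathbb C$, containing $[0,1]$ and depending only on $\alpha$, to which $K$ extends analytically with $|K|\le2J_{\max}/(1-\alpha')$.*

*Proof.* Setting $z=e^{-2u}$ with real $u$ adds the field $\sigma_lu$ at each $l\in Q$. Let $\zeta^a$ be half the log odds of $X_j$ given $X_i=a$ in this model. Then $K=(\zeta^+-\zeta^-)/2$.

By Weitz's identity [20] (see [21, Proposition C.1]), $\zeta^a$ can be computed at the root of the tree of self-avoiding walks from $j$. Tree nodes and edges inherit their fields and coefficients. Copies of $i$ are leaves fixed to $a$. A walk that closes a cycle ends in a leaf whose fixed value depends only on the graph.

On this tree, a fixed child with value $x$ sends the message $Jx$ along an edge with coefficient $J$. A free child sends $f_J(\zeta)$, where $\zeta$ is its field plus its incoming messages and
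$$f_J(\zeta)=\frac12\log\frac{\cosh(\zeta+J)}{\cosh(\zeta-J)},\qquad f_J'(\zeta)=\frac{\sinh2J}{\cosh2J+\cosh2\zeta}.$$
A free node other than the root has at most $d-1$ children. Every node has at most one child that is a copy of $i$.

For a sufficiently large $\Lambda=\Lambda(\alpha)$, we claim that
$$|f_J'|\le\theta\quad\text{and}\quad\operatorname{dist}\big(f_J,[-J_{\max},J_{\max}]\big)\le\theta\phi\tag{6}$$
on each of three convex regions: the strip $|\operatorname{Im}\zeta|\le\phi$ and the half-planes $\pm\operatorname{Re}\zeta\ge\Lambda$. On each we use the branch that is real on the real axis.

On the strip, $\operatorname{Re}\cosh2\zeta\ge\cos2\phi$ gives the first bound, and vertical integration gives the second. On the half-planes, $|\cosh2\zeta|\ge|\sinh(2\operatorname{Re}\zeta)|$ gives $|f'_J|\le\theta\phi\,e^{\Lambda-|\operatorname{Re}\zeta|}$. Integrating horizontally to infinity, where $f_J\to\pm J$, proves (6). On the half-planes $f_J$ also has period $\pi\mathrm i$.

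Now run the recursion for complex $u$ in either of the ranges
$$\text{(I)}\ \ |\operatorname{Im}u|<(1-\alpha')\phi,\qquad\text{(II)}\ \ \operatorname{Re}u>\Lambda+\operatorname{artanh}\alpha+1.$$
By induction from the leaves and (6), the messages entering a non-root node sum to within $\alpha'\phi$ of $[-\operatorname{artanh}\alpha,\operatorname{artanh}\alpha]$. In range (I), its value $\zeta$ therefore lies in the strip. In range (II), it lies in the half-plane $\sigma_l\operatorname{Re}\zeta\ge\Lambda$ if the node is a copy of $l\in Q$, and in the strip otherwise. In both ranges the region is the same for $a=+1$ and $a=-1$.

Let $M=2J_{\max}/(1-\alpha')$. Since $2J_{\max}+(d-1)\theta M\le M$, a second induction shows that changing $a$ changes $\zeta$ by at most $M$ at every free non-root node. At the root the change is at most $\max(M,d\theta M)\le2M$. Thus $|K|\le M$.

In the variable $z$, range (I) is a sector around the positive real axis. By periodicity, range (II) gives a bounded analytic function on a punctured disc, which extends to $0$. The two functions agree for positive $z$, and hence on their connected overlap. Let $\Omega$ be the union of the sector and the disc, which is star-shaped about $0$. ∎

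**Lemma C.2.** *There are $\rho\in(0,1)$ and $c_1$, depending only on $\alpha$, such that every bounded analytic $F$ on $\Omega$, with Taylor coefficients $F_n$ at $1$, satisfies*
$$|F(0)|\le c_1^{k+1}\max_{n\le k}|F_n|+c_1\rho^k\sup_\Omega|F|\qquad\text{for all }k\ge0.$$

*Proof.* Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=1$ and $\psi(\rho)=0$. Write $F(\psi(w))=\sum_na_nw^n$, so that $F(0)=\sum_na_n\rho^n$ and $|a_n|\le\sup|F|$. This bounds the terms with $n>k$.

Choose $r\le1/2$ with $|\psi-1|\le1/2$ on $|w|\le r$. For $n\le k$, the number $a_n$ is also the $n$th coefficient of $\sum_{l\le k}F_l(\psi-1)^l$. Cauchy's estimate gives $|a_n|\le2r^{-n}\max_{l\le k}|F_l|$, which bounds the remaining terms. ∎

### C.2. Proof of Theorem 3.5(1)

For a non-edge, $S=N_i$ makes every test vanish. For an edge, fix any $S$ and $x_S$, and let $P$ denote the conditional model, which has external fields. Take $Q=N_j\setminus(S\cup\{i\})$, with signs $\sigma_l$ as in Section C.1. Since $dJ_{\max}$ is bounded and the original model is zero-field, $P(x_i,x_j)\ge c_2$. Let $\epsilon_0$ be the largest value of the probability test in $P$ over $T\subseteq Q$ with $|T|\le k$. We show that $\epsilon_0\ge\epsilon$.

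Put $D=Z_{++}Z_{--}-Z_{+-}Z_{-+}$. If each $l\in Q$ is given its own variable $z_l$, then $D$ has degree at most two in each variable. A polynomial $q(z)=q_0+q_1z+q_2z^2$ satisfies
$$q(z)=z\,q(1)+(1-z)\,q(0)-z(1-z)\,q_2.$$
For $D$, these three terms correspond to leaving $X_l$ free, fixing it to $\sigma_l$, and fixing it to $-\sigma_l$. Applying the identity in every variable gives
$$D(z)=\sum_{T\subseteq Q}(1-z)^{|T|}z^{|Q|-|T|}\sum_{x_T}(-z)^{\#\{l\in T:\,x_l\ne\sigma_l\}}P(x_T)^2\det\big[P(x_i,x_j|x_T)\big].$$
Let $D_{\le k}$ be the part with $|T|\le k$. The other terms vanish to order $k+1$ at $z=1$, and each determinant in $D_{\le k}$ is at most $\epsilon_0/4$ in absolute value. On the disc $|z-1|\le1/(3d)$ we therefore have
$$|D_{\le k}|\le\Big(1+\frac1{3d}\Big)^{2d}\frac{\epsilon_0}4\le\epsilon_0.$$
On the same disc $|z^n-1|<1/2$ for all $n\le d$, so $|Z_{ab}|\ge c_2/2$.

Let $F=e^{4K}-1$, which equals $D/(Z_{+-}Z_{-+})$ near $1$. Cauchy's estimate for $D_{\le k}/(Z_{+-}Z_{-+})$ gives $|F_n|\le c_3\epsilon_0(3d)^n$ for $n\le k$. Lemma C.1 gives $\sup|F|\le c_4J_{\max}$, and we also have $|F(0)|\ge c_5J_{\min}$. By Lemma C.2,
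$$c_5J_{\min}\le c_1c_3\,(3c_1d)^k\epsilon_0+c_1c_4\,\rho^kJ_{\max}.$$
For large $c_\alpha$, the last term is at most $c_5J_{\min}/2$, and it follows that $\epsilon_0\ge J_{\min}(c_\alpha d)^{-k}$. ∎

### C.3. Proof of Theorem 3.5(2)

Fix $i,j$ and take $Q=V\setminus\{i,j\}$. In zero field every choice of $\sigma$ is allowed. Let $F$ be the average of $K^2$ over all $\sigma$. Then $F(0)=J_{ij}^2$, and $|F|\le c_6J_{\max}^2$ on $\Omega$.

Again give each $l\in Q$ its own variable, near 1. If the variables outside a set $T$ equal 1, then $F$ depends only on the marginal on $T\cup\{i,j\}$. It is unchanged by negating spins, since this only permutes the choices of $\sigma$ or changes the sign of $K$. A monomial of degree at most $k$ in the $z_l-1$ involves at most $k$ variables. Hence two $(k+2)$-equivalent models have the same coefficients $F_0,\dots,F_k$.

Applying Lemma C.2 to the difference of their two functions gives, for large $c_\alpha$,
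$$\big|J_{ij}^2-J_{ij}'^{\,2}\big|\le2c_1c_6\,\rho^kJ_{\max}^2<J_{\min}^2.$$
So $(i,j)$ is an edge in both models or in neither. ∎
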